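# OUTER APPROXIMATION FOR CANONICAL DC PROGRAMMING WITH BOUNDEDLY MANY NEW VERTICES PER CUT IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic modification of Toan's algorithm is given for the canonical DC problem in fixed dimension $n$, when the convex constraint set is compact with nonempty interior. Every cut creates and removes a bounded number of vertices, and every facet of every intermediate polytope has a bounded number of vertices. A run with tolerance $\varepsilon$ makes $O(\varepsilon^{-(n-1)/2})$ cuts and generates $O(\varepsilon^{-(n-1)/2})$ vertices in all. Both orders are optimal in the worst case for outer approximation. The cuts come from an auxiliary integral over the polar set and need not be subgradient cuts.

**Keywords.** Canonical DC optimization, outer approximation, vertex enumeration, Macbeath region.

## 1. INTRODUCTION

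We consider the canonical DC problem (CDC)

$$\min\{\langle c,x\rangle:\ h(x)\le 0,\ g(x)\le 0\}. \tag{1}$$

Here $h$ is convex and $g$ is concave on $\mathbb R^n$, $n\ge2$, and $D=\{h\le0\}$ is compact with nonempty interior.

Outer approximation encloses $D$ in polytopes $P_1\supset P_2\supset\cdots$ and stores their vertices. Toan [1] changed the algorithm of Tuy [2] in order to slow the growth of this list, and reported the numbers of cuts and generated vertices on twelve examples. We ask how slow the growth can be made. *Can every single cut change only a bounded number of vertices, while the number of cuts keeps its optimal order?* We prove that it can, with no smoothness or curvature assumption on $D$.

The closest earlier results concern one polytope. A convex body has $\varepsilon$-approximations with $O(\varepsilon^{-(n-1)/2})$ facets [3], or with that many vertices [4]. Arya, Arya, da Fonseca and Mount [5] obtained this bound for the total number of faces; see [6] for flags. Those theorems do not bound the size of an individual facet or control the polytopes met during a construction. Our result does both, and it implies the bound of [5]. For Voronoi diagrams, bounded local complexity throughout a refinement was achieved by Hudson, Miller and Phillips [7].

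Several ideas below are borrowed. Local packing is the usual argument in mesh refinement [7]. Our unit balls are Macbeath regions, and we compare caps as in the theory of cap coverings [8]. From [5] we take the critical cap volume $\varepsilon^{(n+1)/2}$, the use of thinner layers for other volumes, and the choice between packing in the body and in its polar. Our auxiliary function is a relative of the universal barrier [9].

Section 2 recalls Toan's algorithm. Section 3 gives the modification and its analysis. Section 4 treats the cost of a cut and two examples.

## 2. TOAN'S OUTER APPROXIMATION ALGORITHM

**Definition.** A point $x$ is an *$\varepsilon$-approximate optimal solution* if $h(x)\le\varepsilon$, $g(x)\le0$ and $\langle c,x\rangle\le f^*+\varepsilon$. Here $f^*$ is the optimal value of (1), with $f^*=+\infty$ if (1) is infeasible.

Let $B$ be the Euclidean unit ball. We choose coordinates and a simplex $P_1$ so that

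$$B\subset D,\qquad 2D\subset P_1\subset RB. \tag{2}$$

John's theorem states that every convex body $K$ satisfies $o+E\subset K\subset o+nE$ for a point $o$ and an ellipsoid $E$ centred at $0$. Hence $R=2n^2$ can always be achieved.

Let $D^\circ=\{a:\langle a,x\rangle\le1\ \forall x\in D\}$, and let $\rho(x)=\max_{a\in D^\circ}\langle a,x\rangle$ be the gauge of $D$. Since $h$ is Lipschitz on $P_1$, there is an $L>0$ with

$$h(x)\le L(\rho(x)-1)\qquad(x\in P_1\setminus D). \tag{3}$$

**ALGORITHM 1** (Algorithm 2 of [1], restated)

*Initialization.* Take $P_1$ and put $\gamma=+\infty$.

*Step $k=1,2,\dots$* If no $x\in P_k$ has $g(x)\le0$ and $\langle c,x\rangle\le\gamma-\varepsilon$, stop. Otherwise let $x^k$ minimize $g$ on $\{x\in P_k:\langle c,x\rangle\le\gamma-\varepsilon\}$, and let $w^k$ minimize $\langle c,\cdot\rangle$ on $P_k$. Put $u^k=w^k$ if $g(w^k)\le0$. If not, take $u^k\in[w^k,x^k]$ with $g(u^k)=0$.

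a. If $h(u^k)\le\varepsilon$, put $x^*=u^k$, $\gamma=\langle c,u^k\rangle$ and $P_{k+1}=P_k$.

b. If $h(u^k)>\varepsilon$, take $p\in\partial h(u^k)$ and put $P_{k+1}=\{x\in P_k:\langle p,x-u^k\rangle+h(u^k)\le0\}$.

**Theorem 1** ([1]). *Algorithm 1 is finite. When it stops, either $x^*$ is an $\varepsilon$-approximate optimal solution, or $\gamma=+\infty$ and (1) is infeasible.*

**Remark**

- Only case b creates vertices, so only case b will be changed.
- For the number of vertices created by the $k$-th cut, the upper bound theorem [10] gives only $O(k^{\lfloor(n-1)/2\rfloor})$.

## 3. THE MODIFIED ALGORITHM

We construct a function that is strongly convex in a slowly varying local norm. Our cuts will remove only a small ball in that norm.

We write $A\lesssim A'$ for $A\le CA'$, where $C$ depends only on $n$ and $R$, and $A\asymp A'$ if this holds in both directions. The word "bounded" has the same meaning.

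Put $m=n+2$. For $\tau>0$ and $\rho(x)<1+\tau$ define

$$Z(x,\tau)=\tau^{-(n+1)/2}\int_{D^\circ}\left(\frac{(\langle a,x\rangle-1)_+}{1+\tau-\langle a,x\rangle}\right)^m da. \tag{4}$$

Put $Z(x,\tau)=+\infty$ if $\rho(x)\ge1+\tau$. The function $Z$ is convex in $x$, nonincreasing in $\tau$, and zero for $x\in D$.

Call $z=(x,\tau)$ a *pair* if $1<\rho(x)<1+\tau$. To a pair we attach

$$t=\rho(x)-1,\qquad b=\tau-t,\qquad r=\min(t,b),\qquad d(a)=\rho(x)-\langle a,x\rangle,$$

and the caps and the norm

$$\Gamma(s)=\{a\in D^\circ:d(a)\le s\},\qquad \|\xi\|_z=\max_{a\in D^\circ}\frac{|\langle a,\xi\rangle|}{r+d(a)}.$$

The affine function $d$ is nonnegative on $D^\circ$ and vanishes at some $a_0\in D^\circ$. For $\lambda\ge1$, convexity gives

$$\Gamma(\lambda s)\subset a_0+\lambda(\Gamma(s)-a_0),\qquad \operatorname{vol}\Gamma(\lambda s)\le\lambda^n\operatorname{vol}\Gamma(s). \tag{5}$$

Applying the inclusion with $s=r/2$ and $\lambda=\max(1,2d(a)/r)$, we obtain

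$$\|\xi\|_z\le\frac4r\max_{a\in\Gamma(r/2)}|\langle a,\xi\rangle|. \tag{6}$$

Below, $\nabla$ denotes differentiation in $x$.

**Lemma 1.** *For every pair $z=(x,\tau)$ the following hold.*

(i) $Z(z)\asymp\tau^{-(n+1)/2}(t/b)^m\operatorname{vol}\Gamma(r)$.

(ii) *At $z$, for all $\xi$,*
$$|\langle\nabla Z,\xi\rangle|\lesssim Z\|\xi\|_z,\qquad \langle\nabla^2Z\,\xi,\xi\rangle\gtrsim Z\|\xi\|_z^2,\qquad -\partial_\tau Z\gtrsim Z/b.$$

(iii) *If $\|x'-x\|_z\le1/8$ and $|\tau'-\tau|\le b/8$, then $z'=(x',\tau')$ is a pair, $|t'-t|\le r/8$ and $|b'-b|\le b/4$. The norms of $z$ and $z'$ agree within a factor $2$.*

(iv) *If $x\in P_1$, the unit ball of $\|\cdot\|_z$ has volume $\gtrsim r^{n+1}/\operatorname{vol}\Gamma(r)$.*

**Proof.** (i), (ii). The integrand of (4) is $\varphi(t-d(a))$, where $\varphi(s)=(s_+/(\tau-s))^m$ is of class $C^2$ for $s<\tau$. For $0<s<\tau$ put $\kappa=1/s+1/(\tau-s)$. Then

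$$\varphi'=m\kappa\varphi,\qquad (m^2-m)\kappa^2\varphi\le\varphi''\le(m^2+m)\kappa^2\varphi.$$

The integrand vanishes unless $d<t$, and in that case $1+d/r\le2(1+d/b)$. Therefore

$$0\le\varphi^{(j)}(t-d)\lesssim r^{-j}(t/b)^m(1+d/r)^{-m}\qquad(j=0,1,2). \tag{7}$$

Let $M$ be the right side of (i). Split $D^\circ$ into $\Gamma(r)$ and the sets $\Gamma(2^{i+1}r)\setminus\Gamma(2^ir)$, $i\ge0$. Use (5), (7) and $|\langle a,\xi\rangle|\le(r+d(a))\|\xi\|_z$. Since $\sum_i2^{i(n+1-m)}$ converges, we get

$$Z\lesssim M,\qquad |\langle\nabla Z,\xi\rangle|\lesssim M\|\xi\|_z.$$

For the lower bounds we integrate only over $\Gamma(r/2)$, whose volume is at least $2^{-n}\operatorname{vol}\Gamma(r)$. On this cap,

$$\varphi\ge3^{-m}(t/b)^m,\qquad \kappa\ge\frac2{3r},\qquad -\partial_\tau\varphi=\frac{m\varphi}{b+d}\ge\frac{\varphi}{b}.$$

This gives $Z\gtrsim M$ and $-\partial_\tau Z\gtrsim M/b$.

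Let $H$ be the maximum of $|\langle a,\xi\rangle|$ on $\Gamma(r/2)$. Shrink this cap by the factor $1/4$ about a maximizer. On the resulting subset we have $|\langle a,\xi\rangle|\ge H/2$. So the Hessian form is $\gtrsim MH^2/r^2$, which is $\gtrsim M\|\xi\|_z^2$ by (6).

(iii). For $a\in D^\circ$,
$$\langle a,x'\rangle\le\rho(x)-d(a)+(r+d(a))/8\le\rho(x)+r/8.$$
Also $\langle a_0,x'\rangle\ge\rho(x)-r/8$. Thus $|t'-t|\le r/8$. It follows that $|b'-b|\le b/4$, $|r'-r|\le r/4$ and $|d'-d|\le(r+d)/4$. Hence $(r'+d')/(r+d)\in[1/2,3/2]$ on $D^\circ$.

(iv). Choose $a_1,\dots,a_n\in\Gamma(r/2)$ with $\Delta=|\det(a_1,\dots,a_n)|$ maximal. By Cramer's rule, every point of $\Gamma(r/2)$ is a linear combination of them with coefficients in $[-1,1]$. By (6), the unit ball contains the parallelepiped
$$\{\xi:|\langle a_i,\xi\rangle|\le r/(4n)\ \ \forall i\},$$
whose volume is $(r/2n)^n/\Delta$. On the other hand, $\Gamma(r)$ contains all $\lambda a$ with $a\in\operatorname{conv}\{a_i\}$ and $1-r/(2\rho(x))\le\lambda\le1$. Since $\rho(x)\le R$, this gives $\operatorname{vol}\Gamma(r)\gtrsim r\Delta$. ∎

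Let $x\notin D$. By (5), $\operatorname{vol}\Gamma(s)/s^n$ stays away from zero as $s\downarrow0$. As $m>n$, Lemma 1 shows that $Z(x,\tau)$ decreases continuously from $+\infty$ to $0$ for $\tau>t$.

Given a small $\delta>0$, call $\tau$ a *level* of $x$ if

$$1\le Z(x,\tau)\le1+\delta.$$

Levels exist and exceed $\rho(x)-1$. They are bounded for $x\in P_1$, because a level $\tau\ge2t$ satisfies $\tau^{(n+1)/2}\le\operatorname{vol}D^\circ$.

If $\tau$ is a level of $y$ and $z=(y,\tau)$, a *normal* at $z$ is any vector $p$ with

$$|\langle p-\nabla Z(z),\xi\rangle|\le\delta\|\xi\|_z\qquad\text{for all }\xi.$$

One may always take $Z=1$ and $p=\nabla Z$. The tolerances allow inexact computation.

**Lemma 2.** *There are constants $0<\eta<1/8$ and $\delta>0$ with the following properties. Let $\tau$ be a level of $y$, and let $p$ be a normal at $z=(y,\tau)$.*

(a) *If $\|x-y\|_z\le\eta$, then $x\notin D$. For every level $\tau'$ of $x$, the norms of $z$ and $(x,\tau')$ agree within a factor $2$.*

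(b) *If $Z(x,\tau)\le1+\delta$ and $\langle p,x-y\rangle\ge-2\delta$, then $\|x-y\|_z\le\eta$.*

**Proof.** For $\|x-y\|_z\le1/8$, Lemma 1(ii),(iii) give $x\notin D$ and

$$|\ln Z(x,\tau)|\lesssim\|x-y\|_z+\delta. \tag{8}$$

They also show that $\ln Z(x,\cdot)$ drops by at least a fixed positive amount on each of $[\tau-b/8,\tau]$ and $[\tau,\tau+b/8]$. So for small $\eta$ and $\delta$, every level of a point $x$ as in (a) lies within $b/8$ of $\tau$. Lemma 1(iii) then proves (a). Fix such an $\eta$.

The points described in (b) form a convex set containing $y$. Let $x$ be one of them with $\|x-y\|_z\le1/8$. By (8) and Lemma 1, the Hessian form of $Z(\cdot,\tau)$ on $[y,x]$ is $\gtrsim\|\cdot\|_z^2$. Also $\langle\nabla Z(z),x-y\rangle\ge-3\delta$. Taylor's formula gives

$$1+\delta\ge Z(x,\tau)\ge1-3\delta+C^{-1}\|x-y\|_z^2,$$

with $C$ independent of $\delta\le1$. For small $\delta$ this forces $\|x-y\|_z\le\eta$. By convexity, the set has no points at distance greater than $1/8$ either. ∎

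The constants $\eta$ and $\delta$ are now fixed.

**Definition.** Let $P$ be a polytope, $y\in P\setminus D$, $\tau$ a level of $y$, and $p$ a normal at $(y,\tau)$. Choose $\theta\in[\delta,2\delta]$ so that the hyperplane $\langle p,x-y\rangle=-\theta$ contains no vertex of $P$. The cut

$$\langle p,x-y\rangle\le-\theta \tag{9}$$

has *level* $\tau$ and *removed part* $K=\{x\in P:\langle p,x-y\rangle\ge-\theta\}$. It is *admissible* if $Z(\cdot,\tau)\le1+\delta$ on $K$.

Since $Z=0$ on $D$, Lemma 2 shows that all points of $D$ satisfy (9) strictly. By the choice of $\theta$, the cut takes a simple polytope to a simple polytope. The algorithm rests on the following property.

**Theorem 2.** *Assume (2), and apply any sequence of admissible cuts to $P_1$.*

(a) *For every $e>0$, the number of cuts of level greater than $e$ is $\lesssim e^{-(n-1)/2}$.*

(b) *Each cut creates and removes a bounded number of vertices. Each facet of each polytope in the sequence has a bounded number of vertices.*

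**Proof.** We use the index $i$ for the data of the $i$-th cut, and put $U_i(\alpha)=\{x:\|x-y_i\|_i\le\alpha\}$.

If $i<j$, then $y_j$ satisfies cut $i$. So $\delta\le|\langle p_i,y_j-y_i\rangle|\lesssim\|y_j-y_i\|_i$ by Lemma 1(ii). Thus, for a constant $\eta_0>0$,

$$\|y_j-y_i\|_i\ge\eta_0\qquad(i<j). \tag{10}$$

We record two facts.

**(P)** *Fix $i$. A set of indices $j$ with $\|\cdot\|_j\lesssim\|\cdot\|_i$ and $\|y_j-y_i\|_i\lesssim1$ has bounded size.* Indeed, by (10) its points $y_j$ are separated by a constant in $\|\cdot\|_i$, and they lie in a bounded ball of that norm.

**(Q)** *If $\alpha\le\eta$ and $U_i(\alpha)$ meets $U_j(\alpha)$, then the two norms agree within a factor $4$, and $\|y_j-y_i\|_i\le5\alpha$.* This follows from Lemma 2(a), applied to both cuts at a common point.

*Proof of (a).* Levels are bounded. By summing a geometric series, it suffices to show that for $T\lesssim1$ the number of cuts with $T<\tau_i\le2T$ is $\lesssim T^{-(n-1)/2}$. For these cuts Lemma 1(i) gives

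$$\operatorname{vol}\Gamma_i(r_i)\asymp T^{(n+1)/2}(b_i/t_i)^m. \tag{11}$$

*Cuts with $b_i\le t_i$.* Here $r_i=b_i$ and $t_i>T/2$. Put $\alpha=\min(\eta,\eta_0/6)$. By (10) and (Q), the balls $U_i(\alpha)$ are disjoint. By Lemma 1(iii) they lie in $(1+2T)D\setminus D$, whose volume is $\lesssim T$. By Lemma 1(iv) and (11),

$$\operatorname{vol}U_i(\alpha)\gtrsim b_i^{n+1}(t_i/b_i)^mT^{-(n+1)/2}\ge t_i^{n+1}T^{-(n+1)/2}\gtrsim T^{(n+1)/2}.$$

So there are $\lesssim T^{-(n-1)/2}$ such cuts.

*Cuts with $t_i<b_i$.* Here $r_i=t_i<T$. Fix $s\in\{T/2,T/4,\dots\}$ and consider the cuts with $s<t_i\le2s$. Their caps
$$\Gamma_i:=\Gamma_i(r_i)=\{a\in D^\circ:\langle a,y_i\rangle\ge1\}$$
lie in $D^\circ\setminus\operatorname{int}\big((1+2s)^{-1}D^\circ\big)$, a set of volume $\lesssim s$. Take John ellipsoids $o_i+E_i\subset\Gamma_i\subset o_i+nE_i$. By (11), the sets $W_i=o_i+\frac12E_i$ have volume $\gtrsim T^{(n+1)/2}$.

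We claim that each point lies in a bounded number of the $W_i$. Suppose $q\in W_i\cap W_j$. The affine function $d_i$ is nonnegative on $o_j+E_j$, so
$$|d_i(o_j+v)-d_i(o_j)|\le d_i(o_j)\qquad(v\in E_j).$$
Consequently $d_i(o_j)\le2d_i(q)\le4s$, and $d_i\le4(n+1)s$ on $\Gamma_j$. By (6), $\|\cdot\|_j\lesssim\|\cdot\|_i$.

Symmetrically, $d_j\lesssim s$ on $\Gamma_i$. Hence for $a\in\Gamma_i$,
$$|\langle a,y_j-y_i\rangle|=|t_j-d_j(a)-t_i+d_i(a)|\lesssim s,$$
and (6) gives $\|y_j-y_i\|_i\lesssim1$. The claim now follows from (P).

There are therefore $\lesssim sT^{-(n+1)/2}$ cuts for this $s$. Summing over $s$ proves (a).

*Proof of (b).* Admissibility and Lemma 2(b) give $K_i\subset U_i(\eta)$. By (Q) and (P), each $K_i$ meets a bounded number of the sets $K_j$, earlier or later.

Any point of the current polytope on the hyperplane of an already imposed cut $j$ belongs to $K_j$. So every vertex that ever lies in $K_i$ is determined by $n$ hyperplanes from a bounded list. The list consists of the $n+1$ facet hyperplanes of $P_1$ and those of the cuts $j$ with $K_j\cap K_i\ne\emptyset$. Hence $K_i$ contains a bounded number of vertices during the whole process. These include the vertices created or removed by cut $i$, and all later vertices of its facet.

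It remains to treat facets lying in $\partial P_1$, where $\rho\ge2$. Since $Z(\cdot,\tau_j)$ is finite on $K_j$, this set can meet $\partial P_1$ only if $\tau_j>1$. By (a) the number of such cuts is bounded, and the same argument applies. ∎

**Corollary.** *Let $D\subset\mathbb R^n$ be any convex body, with its John ellipsoid centred at $0$. There are simple polytopes $P_1\supset P_2\supset\cdots$, starting from a simplex and each obtained from the preceding one by one cut, such that every facet has at most $C_n$ vertices and*
$$D\subset P_k\subset\big(1+C_nk^{-2/(n-1)}\big)D.$$
*The constant $C_n$ depends only on $n$. In particular, $P_k$ has $O(k)$ faces.*

**Proof.** After a linear map, (2) holds with $R=2n^2$. Assign a level to each vertex and always cut at a vertex of largest level $\tau_i$. By monotonicity and convexity, $Z(\cdot,\tau_i)\le1+\delta$ on all of $P_i$. So the cut is admissible and $P_i\subset(1+\tau_i)D$. By Theorem 2(a), $\min_{i\le k}\tau_i\lesssim k^{-2/(n-1)}$. Theorem 2(b) gives the rest. ∎

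For CDC we use a local search that starts at Toan's point $u^k$. Each point $v$ that we inspect receives one level $\tau(v)$ and, if needed, one normal. These are stored.

**ALGORITHM 2**

Proceed as in Algorithm 1, with case b replaced by the following.

b. If $h(u^k)>\varepsilon$, put $y=u^k$.

- b1. Form the inequality (9) at $(y,\tau(y))$. Let $N$ consist of the vertices of $P_k$ that violate it, together with their neighbours along edges.
- b2. If some $v\in N$ has $\tau(v)>\tau(y)$, put $y=v$ and return to b1.
- b3. Otherwise add (9) to $P_k$ to obtain $P_{k+1}$.

The cut removes $y$, but it need not remove $u^k$.

**Theorem 3.** *Assume (2), (3) and $0<\varepsilon\le L$. Algorithm 2 is finite, and it returns an $\varepsilon$-approximate optimal solution or proves that (1) is infeasible. There is a constant $C=C(n,R)$ such that:*

1. *each step creates at most $C$ vertices and removes at most $C$ vertices;*
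2. *every facet of every $P_k$ has at most $C$ vertices;*
3. *the number of cuts and the total number of generated vertices are both at most $C(L/\varepsilon)^{(n-1)/2}$.*

**Proof.** The loop b1–b2 ends, because $\tau(y)$ increases strictly and $P_k$ has finitely many vertices. At b3, every $v\in N$ satisfies
$$Z(v,\tau(y))\le Z(v,\tau(v))\le1+\delta.$$
Each vertex of the removed part $K$ is a violating vertex of $P_k$ or lies on an edge issuing from one. Thus $K\subset\operatorname{conv}N$, and the cut is admissible by convexity.

By (3), the level of the cut satisfies
$$\tau(y)\ge\tau(u^k)>\rho(u^k)-1>\varepsilon/L.$$
Theorem 2 now gives assertions 1–3.

We always have $\langle c,u^k\rangle\le\langle c,x^k\rangle\le\gamma-\varepsilon$. So case a occurs at most $1+2R|c|/\varepsilon$ times, and the algorithm stops. Since $P_k\supset D$, no feasible point then has objective value at most $\gamma-\varepsilon$. If $\gamma=+\infty$, the problem is infeasible. Otherwise $x^*$ is an $\varepsilon$-approximate optimal solution. ∎

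## 4. COMPUTATIONAL ASPECTS

The polar set need not be known explicitly. We use two consequences of the ellipsoid method [11, Chapter 4]. Suppose that a convex body $K\subset\beta^{-1}B$ contains a ball of radius $\beta\le1/2$ and has a weak separation oracle. In time polynomial in $\log(1/\beta)$, for fixed $n$, one can optimize a linear function over $K$ to accuracy $\beta$. In such time one can also find an ellipsoid with $o+E\subset K\subset o+(n+1)\sqrt n\,E$.

**Theorem 4.** *Under the assumptions of Theorem 3, with $n$ and $R$ fixed, each level and normal in Algorithm 2 can be computed with a number of arithmetic operations and evaluations of $h$ and a subgradient that is polynomial in $\log(2L/\varepsilon)$.*

**Proof.** Put $e=\varepsilon/(2L)$. The constants $C$ below may differ. Each cut has level greater than $e$, so its point $y$ has $t\ge e^C$ by Lemma 1(i). By Lemmas 2(b) and 1(iii), the vertices it creates also have $t\ge e^C$. The same holds for the vertices of $P_1$ and for $u^k$ in case b.

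For such a point, Lemma 1(i) and $\operatorname{vol}\Gamma(r)\gtrsim r^n$ place all its levels in an interval on which $b\ge e^C$ and $\tau\le C$. There, differentiating (4) gives $|\partial_\tau\ln Z|\lesssim1/b$. Bisection thus finds a level from $O(\log(1/e))$ values of $Z$, each with a small fixed relative error. It remains to compute $Z$ and $\nabla Z$, when $r\ge e^C$, with errors that are small fixed multiples of $Z$. The gradient error is measured in the dual of $\|\cdot\|_z$.

By the dyadic sum in Lemma 1, restricting the integrals to $\Gamma(\Lambda r)$ causes an error $\lesssim Z/\Lambda$. Fix a large constant $\Lambda$. Subgradients give a separation oracle for $D$, and optimization over $D$ gives weak separation for $D^\circ$ and for this cap. By (5), the cap contains a ball of radius $\gtrsim r$. So we can find an ellipsoid $o+E$ for it as above.

Use coordinates in which $o+E$ is the unit ball. The affine functions $d/r$ and $\langle\cdot,\xi\rangle/r$, for $\|\xi\|_z=1$, are bounded on this ball, so they have bounded slopes. By (7), the integrands of $Z$ and $\langle\nabla Z,\xi\rangle$, divided by $(t/b)^m$, are bounded on the cap and have bounded Lipschitz constants there.

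A Riemann sum of small constant mesh therefore has the required accuracy, by Lemma 1(i). The cells near the boundary of the convex cap have total volume of the order of the mesh, so weak membership tests suffice. The sum has a bounded number of terms. ∎

Two problems show the limits of what can be asked. In both, $0<\varepsilon<1/2$, $g=2\varepsilon-h$ and $L=1$. No point has both $h\le\varepsilon$ and $g\le0$. So any method with the stopping test of Algorithm 1 must reach a polytope $P$ with $D\subset P\subset\operatorname{int}(1+2\varepsilon)D$.

**Problem 1.** Let $h(x)=|x|-1$. For each unit vector $\omega$, some vertex $v$ of $P$ has $\langle\omega,v\rangle\ge1$, and some facet separates $(1+2\varepsilon)\omega$ from $B$. The direction of $v$ and the normal of that facet are each within the angle
$$\arccos\frac1{1+2\varepsilon}\le2\sqrt\varepsilon$$
of $\omega$. Thus $P$ has $\gtrsim\varepsilon^{-(n-1)/2}$ vertices and $\gtrsim\varepsilon^{-(n-1)/2}$ facets. Both orders in assertion 3 of Theorem 3 are optimal, whatever cuts are used.

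**Problem 2.** Let $n\ge3$, $x=(x',x_n)$ and $h(x)=\max(|x'|,|x_n|)-1$. Suppose every cut is parallel to a linearization of one of the two pieces of $h$. Since $P\subset\operatorname{int}P_1$, the polytope $P$ is the intersection of the cuts alone, and so it is a prism. By Problem 1 in dimension $n-1$, its base has $\gtrsim\varepsilon^{-(n-2)/2}$ vertices. Hence assertion 2 of Theorem 3 cannot be obtained by selecting and shifting such linearizations. Their directions must change too.

The constants in our proofs grow quickly with $n$, and no numerical tests have been made. Whether Algorithm 2 is faster than Algorithm 1 at practical tolerances remains to be tested.
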